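# Near-Optimal Submodular Multi-Robot Target Tracking Against Sensing and Communication Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ robots selects control inputs to track targets. An attacker then disables up to $\alpha_s$ sensors and cuts up to $\alpha_c$ links, and the team is scored by its best connected subgroup. Suppose every attack leaves a subgroup with at least $h$ working sensors, with $h$ maximal and $1\le h<N$, and put $\beta=N-h$. For complete communication networks and non-decreasing submodular objectives of curvature at most $k$, we give a deterministic algorithm with approximation ratio
$$\max\Big\{\frac1h,\ 1-k+\frac{k}{6(2+\sqrt\beta)}\Big\}.$$
This improves the bound of Zhou and Kumar within the same running time, and it stays positive at $k=1$. For all such attack budgets, including link attacks alone, the ratio is optimal up to a factor $O(\log N)$ among algorithms that evaluate the objective polynomially often. For the same objectives on arbitrary connected networks, we obtain expected ratio $\Omega((1+\alpha_s+\alpha_c)^{-2/3})$. The attack-by-attack inequality behind this last ratio is tight up to a logarithmic factor, already on trees.

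**Index Terms:** multi-robot systems, active target tracking, communication attacks, submodular optimization.

## I. Introduction

Robot teams track targets by pooling their measurements. Examples include:

- *Wildlife monitoring:* boats combine bearings to locate tagged animals;
- *Disaster response:* drones merge partial views to follow survivors;
- *Security:* ground vehicles share detections of an intruder.

An attacker can remove a measurement, or it can prevent the measurement from being shared. The second kind of attack partitions the team, and the planner does not know which part will matter.

Zhou and Kumar [1] formalized planning against both kinds on a complete network. Their algorithm, `RATT`, replaces the link attacks by $\alpha_{c,s}$ additional sensing attacks. For a non-decreasing submodular objective of curvature $k$, their Theorem 1 states the ratio
$$\min\Big\{\frac{1-k}{1+k},\ \frac{1-k}{\alpha_{c,s}}\Big\}.\tag{1}$$
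They also observe that the myopic plan, in which each robot maximizes its own value, attains $1-k$ [1, Remark 1]. Corah [4] analyzes this plan for sensing attacks. Both bounds vanish at $k=1$, as happens for coverage once a single control input is redundant.

Most related work has no link attacks. With sensing attacks alone, [2], [3] give curvature-free ratios of order $\max\{1/(1+\alpha_s),1/(N-\alpha_s)\}$. Constant ratios are known for few removals under a cardinality constraint [5], [6]. Later robotics papers treat probabilistic danger zones [7], or require the network to stay connected [8]. For the problem of [1], a curvature-free ratio can be read off from Goemans et al. [9], who approximate a submodular function by the square root of a modular one. That ratio is $\Omega(1/(\sqrt n\log n))$, where $n\ge N$ is the total number of control inputs.

**Contributions.** For non-decreasing submodular objectives we obtain the following.

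**1. Solution.** On complete networks we compute $h$ exactly and achieve the ratio in the abstract. It strictly exceeds both (1) and $1-k$ for every $k\in(0,1]$ (Theorems 1 and 2).

**2. Limits.** On complete networks, the best ratio attainable with polynomially many evaluations is $1-k+1/h+1/\sqrt\beta$, up to a factor $O(\log N)$. Against a planner who knows the attack in advance, the best ratio is $1-k+\Theta(k/\sqrt\beta)$ (Theorem 3).

**3. Arbitrary networks.** We drop the completeness assumption and obtain a guarantee in expectation that depends only on the attack budgets. For attack-by-attack comparisons, the exponent necessarily changes from $1/2$ to $2/3$ (Theorem 4).

We also derive a curvature-free bound for the non-submodular trace objective simulated in [1], in terms of the conditioning of the priors. For general non-submodular objectives we do not improve on [1, Remark 1].

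Several tools are borrowed. Baits come from [2], [3], and the curvature decomposition from [12]. Maintaining an explicit distribution of small support is due to Buchbinder and Feldman [13]. Our oracle lower bound uses the hidden-structure method of [9], [10]. Asking one solution to serve all subsets is the viewpoint of universal approximation [11].

## II. Problem Formulation

**Notation.** For a set function $\phi$, write $\phi(x)=\phi(\{x\})$ and $\phi(X\mid Y)=\phi(X\cup Y)-\phi(Y)$. For numbers $z_i$, write $z(S)=\sum_{i\in S}z_i$.

### A. Framework

*a) Robots.* Each robot $i\in\mathcal V=\{1,\dots,N\}$ has a finite nonempty set $\mathcal U_i$ of control inputs. These sets are disjoint, with union $\mathcal U$. A *plan* $\mathbf u$ selects one $u_i\in\mathcal U_i$ per robot, and $\mathbf u_S=\{u_i:i\in S\}$.

*b) Objective.* The tracking quality is a function $\Phi:2^{\mathcal U}\to\mathbb R_{\ge0}$, accessed by evaluations. Put $s_i=\max_{x\in\mathcal U_i}\Phi(x)$. The *myopic plan* gives each robot $i$ an input of value $s_i$.

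*c) Communication.* The network is a connected graph $(\mathcal V,\mathcal E)$. In [1] it is complete.

*d) Attacks.* An attack $a$ silences the sensors of at most $\alpha_s$ robots and cuts at most $\alpha_c$ links. Silenced robots still relay messages. An *active subgroup* is the set of unsilenced robots in one component of the remaining network. Define
$$Q(\mathbf u,a)=\max\{\Phi(\mathbf u_S):S\text{ is an active subgroup under }a\}.$$
Let $h$ be the minimum, over attacks, of the size of a largest active subgroup, and let $\beta=N-h$. We assume $1\le h<N$. Otherwise either every sensor can be silenced or no attack has any effect.

### B. Problem Definition

**Problem 1.** Find a plan maximizing $Q(\mathbf u)=\min_aQ(\mathbf u,a)$.

Let $\Phi^\star$ be the optimal value. The *hindsight optimum* for an attack $a$ is $\Phi^\star(a)=\max_{\mathbf o}Q(\mathbf o,a)$. Since $\Phi^\star(a)\ge\Phi^\star$, a guarantee against $\Phi^\star(a)$ for every $a$ implies the same guarantee for Problem 1.

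## III. Algorithms for Problem 1

In this section $\Phi$ is normalized, non-decreasing and submodular, with curvature at most $k\in(0,1]$ (Section IV-A). The choice $k=1$ is always valid.

### A. Counting survivors on the complete network

Separating the team into parts of sizes $n_1,n_2,\dots$ costs $(N^2-\sum_jn_j^2)/2$ links. The attacker can therefore afford a partition exactly when its *square sum* $\sum_jn_j^2$ is at least $N^2-2\alpha_c$.

Mark $n\ge1$ robots. An *$m$-packing* divides them into parts of size $m$ and at most one smaller part, and adds all unmarked robots to a largest part. With $Z=N-n$, its square sum is
$$F(n,m)=Z^2+2Z\min\{m,n\}+\lfloor n/m\rfloor m^2+(n\bmod m)^2\le Z^2+2Zm+nm.\tag{2}$$

**Lemma 1.** Among partitions with at most $m$ marked robots per part, an $m$-packing has the largest square sum.

*Proof.* If part $j$ has $m_j$ marked robots, the square sum is at most $Z^2+2Z\max_jm_j+\sum_jm_j^2$. Here $\max_jm_j\le\min\{m,n\}$. If $0<m_i\le m_j<m$, moving a marked robot from part $i$ to part $j$ increases the last sum. ∎

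Marking the unsilenced robots gives
$$h=\min\{m\ge1:F(N-\alpha_s,m)\ge N^2-2\alpha_c\}.\tag{3}$$
In [1], $N-\alpha_{c,s}$ is the least possible size of a largest component. Since $\sum_jn_j^2\le N\max_jn_j$,
$$\beta\le\alpha_s+\alpha_{c,s}\le\alpha_s+2\alpha_c/N.\tag{4}$$

### B. Scenario-Credit Planning (`SCP`)

Define $\ell$, $g$, $r$ and $\theta$ by
$$\ell(X)=\sum_{x\in X}\Phi(x),\qquad \Phi=(1-k)\ell+kg,\qquad r=2+\sqrt\beta,\qquad\theta=\frac1{4r}.$$

`SCP` maintains a random set $R$ of inputs already chosen. Its distribution is stored as a list of *scenarios* with probabilities, so the algorithm is deterministic.

To *credit* an input $x$ with an amount $z\in[0,\mathbb E\,g(x\mid R)]$, add $x$ to the scenarios one at a time until $\mathbb E\,g(R)$ has grown by exactly $z$. If necessary, split the last scenario into two copies and add $x$ to only one.

**Algorithm 1 (`SCP`).**

1. Number the robots so that $s_1\le\dots\le s_N$. The last $\min\{N,2\beta\}$ robots are *heavy* and form $\mathcal H$. The others are *light* and form $\mathcal L$. Set $R=\emptyset$.
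2. For $i=1,\dots,N$, compute $w_i(x)=\mathbb E\,g(x\mid R)$ for all $x\in\mathcal U_i$. Call $x$ *near-best* if $(1-k)(s_i-\Phi(x))\le k\theta s_i$.
   - If $i$ is light, choose $u_i$ maximizing $(1-k)\Phi(x)+k\theta w_i(x)$, and set $z_i=w_i(u_i)/r$.
   - If $i$ is heavy and some near-best $x$ has $w_i(x)\ge s_i/r$, set $u_i=x$ and $z_i=s_i/r$. Call $i$ *served*.
   - Otherwise choose $u_i$ with $\Phi(u_i)=s_i$, and set $z_i=0$. Call $i$ a *bait*.

   Then credit $u_i$ with $z_i$.
3. Return $\mathbf u$.

Credits add up inside every subgroup, however the team is cut. A heavy robot becomes a bait only when its near-best inputs add little to $R$. This limits what any plan could obtain from the baits.

### C. Planning on arbitrary networks

Number the robots so that every attack puts at most $b$ consecutive pairs $(i,i+1)$ in different components. Set $B=\alpha_s+b+1$.

A depth-first order of any spanning tree allows $b=2\alpha_c$, because the tree paths between consecutive robots use each tree link at most twice. Suppose the tree contains at most an $\eta$ fraction of every cut. Summing over the components then gives $b=\lfloor2\eta\alpha_c\rfloor$. The preprint [16] constructs such a tree in polynomial time with $\eta=O(1/\lambda)$ in every $\lambda$-edge-connected graph. With that construction $B=O(1+\alpha_s+\alpha_c/\lambda)$. We use [16] nowhere else.

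An *interval* is a nonempty set of consecutive robots. *Greedy* for a function $\phi$ visits an interval from left to right and gives each robot an input of largest marginal gain. A *scan* runs greedy, closes the current interval when a stated condition is met, and restarts from the empty set at the next robot.

**Algorithm 2.**

1. Let $\tau$ be the largest number for which some $B$ disjoint intervals all have greedy $\Phi$-value at least $\tau$. Let $\mathbf u'$ be a plan that uses these greedy inputs. If $B>N$, take $\tau=0$ and any $\mathbf u'$.
2. Scan $\mathcal V$ for $\Phi$, closing when the value exceeds $\tau$. Let $C$ be the set of robots at which intervals close. Define $\mathbf u_C$ by running `SCP` on the team $C$ with $k=1$ and with $B$ in place of $\beta$. The maximal intervals of $\mathcal V\setminus C$ are the *blocks*.
3. Put $q=B^{1/3}$ and $\sigma=\tau/q$, and start a new random set $R=\emptyset$. For each block $D$ in turn, let $\phi_D(X)=\mathbb E\,\Phi(X\mid R)$ and do the following.
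   - Each robot of $D$ having an input $x$ with $\phi_D(x)\ge\sigma$ takes it and forms a *full piece* by itself.
   - Scan each maximal *run* of the remaining robots of $D$ for $\phi_D$, closing a full piece when the value reaches $\sigma$. A run may end with an unfinished piece. These choices complete $\mathbf u_D$.
   - Add $\mathbf u_D$ to $R$ on an event $E_D$ of probability $1/q$ such that, for every full piece $P\subseteq D$,
   $$\mathbb E\big[\mathbf 1_{E_D}\,\Phi(\mathbf u_P\mid R)\big]=\phi_D(\mathbf u_P)/q.\tag{5}$$
   Here $R$ is taken before the addition. Appendix B constructs $E_D$.
4. Execute $\mathbf u$ or $\mathbf u'$, each with probability $1/2$.

## IV. Performance Analysis

### A. Properties of Set Functions

A function $\phi$ is *normalized* if $\phi(\emptyset)=0$, and *non-decreasing* if all its marginal gains are nonnegative. It is *submodular* if $\phi(x\mid X)\ge\phi(x\mid Y)$ whenever $X\subseteq Y$ and $x\notin Y$. We call $\phi$ *admissible* if it has all three properties. Admissible functions are subadditive.

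An admissible $\phi$ has *curvature at most $k$* [15] if $\phi(x\mid X)\ge(1-k)\phi(x)$ whenever $x\notin X$. It follows that the function $g$ of Section III-B is admissible, with $g(x)=\Phi(x)$.

We use one classical result [14]. If $\phi$ is admissible and greedy chooses $\mathbf u_I$ on an interval $I$, then
$$\phi(\mathbf o_I)\le2\phi(\mathbf u_I)\quad\text{for every plan }\mathbf o.\tag{6}$$

### B. Guarantees and Limits

**Theorem 1 (Approximation bound).** Let $\Phi$ be admissible with curvature at most $k\in(0,1]$, and put
$$\gamma=1-k+\frac{k}{6(2+\sqrt\beta)}.$$

1. On any network, the plan of `SCP` satisfies $Q(\mathbf u,a)\ge\gamma\,\Phi^\star(a)$ for every attack $a$. This remains true if $\beta$ is replaced, in `SCP` and in $\gamma$, by any integer at least $\max\{1,N-h\}$.
2. On the complete network, the myopic plan has value at least $\Phi^\star/h$. Using it when $1/h>\gamma$, and `SCP` otherwise, gives
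$$Q(\mathbf u)\ge\max\{1/h,\gamma\}\,\Phi^\star.\tag{7}$$

**Theorem 2 (Running time).** The plan in (7) is computed with $O(N|\mathcal U|)$ evaluations and arithmetic operations. Algorithm 2 uses polynomially many.

For comparison, `RATT` takes $O(|\mathcal U|^2)$ time.

**Theorem 3 (Limits on the complete network).** Fix any $N,\alpha_s,\alpha_c$ with $1\le h<N$, and any $k\in(0,1]$. All instances below are admissible with curvature at most $k$.

1. There is an instance in which every plan $\mathbf u$ admits an attack $a$ with $\Phi^\star(a)>0$ and
$$Q(\mathbf u,a)\le\big(1-k+k\sqrt{8/\beta}\,\big)\Phi^\star(a).$$
2. Let $\epsilon\in(0,1]$, $T\ge N$ and $t=\lceil3\log_2T\rceil$. For every randomized algorithm making at most $T$ evaluations, there is an instance with at most $\lceil8/\epsilon\rceil$ inputs per robot on which
$$\frac{\mathbb E\,Q(\mathbf u)}{\Phi^\star}\le(1+\epsilon)(1-k)+\frac{4t}h+27\sqrt{\frac t{\epsilon\beta}}.\tag{8}$$
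3. Suppose $h\le N^{1/2-\delta}$ and $T\le N^c$ for constants $\delta,c>0$. Then, for $\epsilon=1$, the right side of (8) can be replaced by $2(1-k)+O(1/h)$.

Put $\rho=1-k+1/h+1/\sqrt\beta$. The ratio in (7) is $\Omega(\rho)$, and polynomially many evaluations cannot guarantee more than $O(\rho\log N)$. In the regime of part 3, the optimal ratio is $\Theta(\rho)$.

For example, let $k=1$ and $\alpha_s=0$, and let half of the links be attackable. Then (1) is zero, while the optimal ratio lies between $\Omega(1/\sqrt N)$ and $O(\sqrt{(\log N)/N})$.

**Theorem 4 (Arbitrary networks).**

1. For admissible $\Phi$ on any connected network, the plans of Algorithm 2 satisfy
$$\Phi^\star(a)\le20B^{2/3}\big(Q(\mathbf u')+Q(\mathbf u,a)\big)\quad\text{for every attack }a.\tag{9}$$
The executed plan has expected value at least $\Phi^\star/(40B^{2/3})$, even if the attacker sees which plan is executed.
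2. For infinitely many $\alpha_c$, with $\alpha_s=0$ and $B=2\alpha_c+1$, there are a tree network and a coverage objective on which every pair of plans needs a factor $\Omega((B/\log B)^{2/3})$ in (9).

Part 2 concerns the hindsight optimum. It does not show that the exponent $2/3$ is optimal against $\Phi^\star$.

Finally, consider the trace objective for independent targets. Target $j$ has prior covariance $\Sigma_j\succ0$, and input $x$ contributes the linearized information matrix $J_{x,j}\succeq0$:
$$\Phi(X)=\sum_j\Big[\operatorname{tr}\Sigma_j-\operatorname{tr}\big(\Sigma_j^{-1}+\textstyle\sum_{x\in X}J_{x,j}\big)^{-1}\Big].$$

**Corollary 1.** For this objective on the complete network, the ratio
$$\chi\max\Big\{\frac1h,\frac1{6(2+\sqrt\beta)}\Big\},\qquad\chi=\min_j\frac{\lambda_{\min}(\Sigma_j)}{\operatorname{tr}\Sigma_j},$$
is attainable in polynomial time.

For planar targets with isotropic priors, $\chi=1/2$ whatever the sensor noise.

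## V. Conclusion

For non-decreasing submodular objectives on complete networks, we determined the optimal polynomial-evaluation ratio against joint sensing and communication attacks, up to a factor $O(\log N)$. Removing this factor for all budgets remains open. On arbitrary networks, the best curvature-free exponent of $B$ for Problem 1 lies between $1/2$ and $2/3$, and we do not determine it. Our results are analytical; we have not evaluated the algorithms experimentally.

## Appendix

### A. Proof of Theorem 1

Let $R_i$ be the random set after robot $i$ is processed. In every outcome $R_{i-1}\subseteq R_i\subseteq R_{i-1}\cup\{u_i\}$, and $\mathbb E[g(R_i)-g(R_{i-1})]=z_i$.

**Lemma 2.** For all $S\subseteq\mathcal V$, all plans $\mathbf o$ and all $A\subseteq\{1,\dots,j\}$,
$$z(S)\le g(\mathbf u_S),\qquad g(\mathbf o_A)\le\sum_{i\le j}z_i+\sum_{i\in A}w_i(o_i).$$

*Proof.* In every outcome, monotonicity and submodularity give
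$$g(\mathbf u_S)\ge g(\mathbf u_S\cap R_N)\ge\sum_{i\in S}\big[g(R_i)-g(R_{i-1})\big],$$
$$g(\mathbf o_A)\le g(R_j)+\sum_{i\in A}g(o_i\mid R_{i-1}).$$
Take expectations. ∎

The next lemma compares plans on one subgroup.

**Lemma 3.** For all $S\subseteq\mathcal V$ and all plans $\mathbf o$,
$$(1-k+k\theta)\Phi(\mathbf o_S)\le\Phi(\mathbf u_S)+k\theta z(\mathcal L).$$

*Proof.* Since $\ell\ge\Phi$,
$$(1-k+k\theta)\Phi\le\theta\Phi+(1-\theta)(1-k)\ell=(1-k)\ell+k\theta g.\tag{10}$$
Partition $S$ into its light robots $S_1$, its served robots $S_2$, its baits $S_3$ whose $o_i$ is not near-best, and its baits $S_4$ whose $o_i$ is near-best. We claim that
$$g(\mathbf o_{S_1\cup S_4})\le z(\mathcal L)+\sum_{i\in S_1}w_i(o_i)+2r\,g(\mathbf u_S).\tag{11}$$

If $S_4=\emptyset$, this follows from Lemma 2 with $j=|\mathcal L|$. Otherwise apply Lemma 2 with $j=\max S_4$. Each heavy robot $i\le j$ contributes at most $s_i/r\le s_j/r$ to its right side. Indeed, a served robot contributes $z_i=s_i/r$, a robot of $S_4$ contributes $w_i(o_i)<s_i/r$, and any other bait contributes nothing. Since $j$ is a bait in $S$, we have $s_j=g(u_j)\le g(\mathbf u_S)$. The heavy robots thus contribute at most $(2\beta/r)g(\mathbf u_S)\le2r\,g(\mathbf u_S)$. This proves (11).

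The selection rules and $\theta r=1/4$ give
$$\begin{aligned}
i\in S_1:&\quad(1-k)\Phi(o_i)+k\theta w_i(o_i)\le(1-k)\Phi(u_i)+kz_i/4,\\
i\in S_2:&\quad(1-k+k\theta)\Phi(o_i)\le(1-k)s_i+k\theta s_i\le(1-k)\Phi(u_i)+kz_i/2,\\
i\in S_3:&\quad(1-k+k\theta)\Phi(o_i)\le(1-k)\Phi(o_i)+k\theta s_i\le(1-k)\Phi(u_i),\\
i\in S_4:&\quad(1-k)\Phi(o_i)\le(1-k)\Phi(u_i).
\end{aligned}$$
By subadditivity, $g(\mathbf o_S)\le g(\mathbf o_{S_1\cup S_4})+\sum_{i\in S_2\cup S_3}\Phi(o_i)$. Combining these inequalities with (11),
$$(1-k)\ell(\mathbf o_S)+k\theta g(\mathbf o_S)\le(1-k)\ell(\mathbf u_S)+\tfrac k2z(S)+\tfrac k2g(\mathbf u_S)+k\theta z(\mathcal L).$$
Now use $z(S)\le g(\mathbf u_S)$ and (10). ∎

The error term is controlled by the largest active subgroup, which need not be the best one.

**Lemma 4.** Every attack $a$ satisfies $Q(\mathbf u,a)\ge3\gamma\,z(\mathcal L)$.

*Proof.* Assume $\mathcal L\ne\emptyset$, so that $|\mathcal H|=2\beta$. Put $s=\min_{i\in\mathcal H}s_i$. A largest active subgroup $S$ omits at most $\beta$ robots, so it contains at least $\beta$ heavy robots. Each light robot has $rz_i\le\Phi(u_i)\le s$. Hence
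$$z(\mathcal L)\le z(S\cap\mathcal L)+\beta s/r.\tag{12}$$
Each heavy robot has $(1-k)\Phi(u_i)\ge(1-k)s-kz_i/4$. Summing over $S$ and using (12) and Lemma 2,
$$(1-k)\ell(\mathbf u_S)\ge(1-k)\,r\,z(\mathcal L)-\tfrac k4g(\mathbf u_S).$$

If all heavy robots of $S$ are served, (12) gives $z(\mathcal L)\le z(S)\le g(\mathbf u_S)$. Otherwise $S$ contains a bait, so $s\le g(\mathbf u_S)$, and (12) gives $z(\mathcal L)\le(1+\beta/r)g(\mathbf u_S)$. In both cases $z(\mathcal L)\le r\,g(\mathbf u_S)$. Therefore
$$\Phi(\mathbf u_S)\ge\Big((1-k)r+\frac{3k}{4r}\Big)z(\mathcal L)\ge3\gamma\,z(\mathcal L),$$
because $r\ge3$ and $\gamma=1-k+k/(6r)$. ∎

*Part 1.* Choose a plan $\mathbf o$ and an active subgroup $S$ with $\Phi(\mathbf o_S)=\Phi^\star(a)$. Lemmas 3 and 4 give
$$(1-k+k\theta)\Phi^\star(a)\le\frac{\gamma+k\theta/3}{\gamma}\,Q(\mathbf u,a).$$
Since $\gamma+k\theta/3=1-k+k\theta$, the claim follows. We used only that $\beta\ge1$ and that some active subgroup omits at most $\beta$ robots.

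*Part 2.* Every attack spares one of the last $\alpha_s+1$ robots, so the myopic plan has value at least $s_{N-\alpha_s}$.

Take an attack whose active subgroups have size at most $h$. We may assume it silences exactly $\alpha_s$ robots. By the symmetry of the complete network, we may assume these are the last $\alpha_s$. Subadditivity then gives $\Phi^\star\le h\,s_{N-\alpha_s}$. ∎

### B. Proof of Theorem 2

Formula (3) takes $O(N)$ operations. Each credit in `SCP` creates at most one scenario, so there are at most $N+1$. Each input is evaluated once per scenario. The total, including sorting, is $O(N|\mathcal U|)$.

In Algorithm 2, $\tau$ is zero or one of $O(N^2)$ greedy values. Each candidate can be tested by interval scheduling.

To construct $E_D$, let the scenarios have probabilities $\pi_j$. Place mass $\mu_j\in[0,\pi_j]$ of scenario $j$ in the event. If $D$ has $p$ full pieces, then (5) and $\sum_j\mu_j=1/q$ are $p+1$ linear equations, and $\mu=\pi/q$ solves them. Starting from this point, Gaussian elimination finds a vertex of the feasible polytope. A vertex has at most $p+1$ coordinates strictly between their bounds, and only those scenarios are split. So there are never more than $2N+1$ scenarios. ∎

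### C. Proof of Theorem 3

In both constructions some robots are *useful*. Every other robot has a single input that never affects $\Phi$, and we omit these inputs from all sets. Isolating a robot costs fewer than $N$ links. The attacker can therefore silence or isolate any $\alpha_s+\lfloor\alpha_c/N\rfloor$ robots. By (4), $\alpha_s+\alpha_c/N\ge\beta/2$.

**1) Part 1.** The claim is trivial for $\beta\le8$. Otherwise put $m=\lfloor\sqrt{\beta/2}\rfloor\ge\sqrt{\beta/8}$. Take $m^2$ useful robots, each able to observe any one of $m$ targets. Let $\Phi(X)$ be $(1-k)|X|$ plus $k$ times the number of targets observed.

In any plan, some $m$ robots observe the same target. Since $m^2\le\beta/2$, the attacker can silence or isolate all other useful robots. Then $Q(\mathbf u,a)=(1-k)m+k$. Observing distinct targets gives $\Phi^\star(a)\ge m$.

**2) Parts 2 and 3.** Let $m,t,\Lambda$ be positive integers with $2\le m\le h$ and $16m\Lambda\le\epsilon\beta$. We construct a random instance on which the expected ratio is at most
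$$(1+\epsilon)(1-k)+\frac tm+T\Lambda\Big(\frac{\mathrm e\,m}{t\Lambda}\Big)^t+\mathrm e^{-\epsilon\beta/54}.\tag{13}$$
By averaging, some fixed instance satisfies the same bound.

*Number of useful robots.* With $n$ useful robots, let $h(n)$ be the minimum, over attacks, of the largest number of useful robots in an active subgroup. We have $h(0)=0$, $h(N)=h$ and $h(n+1)\le h(n)+1$. So we can fix $n$ with $h(n)=m$.

Since $m\ge2$, the useful robots cannot all be silenced or isolated. Thus $n>\alpha_s+\alpha_c/N\ge\beta/2$. Put $n'=n-\alpha_s$ and $Z=N-n'$. An attack attaining $h(n)$ may be assumed to silence exactly $\alpha_s$ useful robots. Lemma 1 then gives
$$F(n',m)\ge N^2-2\alpha_c.\tag{14}$$

*The instance.* Each useful robot has $K=\lceil8/\epsilon\rceil$ inputs, of which a uniformly random one is *good*. Each input also receives a uniform label in $\{1,\dots,\Lambda\}$. All these choices are independent. Let $G$ be the set of good inputs, and let $C_j$ be the set of other inputs with label $j$. Define
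$$\psi(X)=\min\Big\{m,\ |X\cap G|+\sum_{j=1}^\Lambda\min\{t,|X\cap C_j|\}\Big\},\qquad\Phi(X)=(1-k)|X|+k\psi(X).$$
Sums and truncations of admissible functions are admissible. The inputs of useful robots have value $1$ and marginal gains at least $1-k$, so the curvature is at most $k$. Selecting all good inputs shows that $\Phi^\star\ge m$.

*What the algorithm sees.* Fix the algorithm's random choices, and run it on
$$\Phi_0(X)=(1-k)|X|+k\min\{m,|X|\}.$$
Its queries and its output $\mathbf u$ are then independent of the instance.

For a query $X$, fix $X'\subseteq X$ of size $\min\{m,|X|\}$. If no label occurs $t$ or more times in $X'$, then $\psi(X')=|X'|$, and hence $\Phi(X)=\Phi_0(X)$. Some label occurs that often with probability at most $\Lambda\binom mt\Lambda^{-t}$. So the algorithm also outputs $\mathbf u$ on $\Phi$, except with probability bounded by the third term of (13).

By the Chernoff bound, $\mathbf u$ contains at most $2n/K\le\epsilon n/4$ good inputs, except with probability $\mathrm e^{-n/(3K)}\le\mathrm e^{-\epsilon\beta/54}$. Assume that neither exception occurs.

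*The attack.* Put $m'=\lceil(1+\epsilon)m\rceil\le2m$. For each $j$, divide the robots with $u_i\in C_j$ into *bundles* of size $m'$, leaving fewer than $m'$ over. In total at most $2m\Lambda\le\epsilon n/4$ robots are left over. The number $v$ of bundled robots is therefore at least $(1-\epsilon/2)n$.

- **Case $v>n'$.** Keep $n'$ bundled robots, using whole bundles and part of at most one more. Silence the other $\alpha_s$ useful robots. Form the $m'$-packing whose marked parts are the kept bundles. By Lemma 1, its square sum satisfies $F(n',m')\ge F(n',m)$.
- **Case $v\le n'$.** Silence $\alpha_s$ unbundled useful robots. Make each bundle a part, and add the $Z$ silenced or non-useful robots to one of these parts. Isolate all other robots. Since $(1-\epsilon/2)(1+\epsilon)\ge1$, by (2) the square sum is at least
$$Z^2+2Zm'+vm'\ge Z^2+2Zm+n'm\ge F(n',m).$$

In both cases (14) shows that the attack is within budget. The useful robots of any active subgroup lie in one bundle, or there is at most one of them. Hence
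$$Q(\mathbf u)\le(1-k)m'+kt\le(1+\epsilon)(1-k)m+t.$$
The ratio is at most $1$ on the exceptional events, so (13) follows.

*Parameters for part 2.* Take $t$ as in the theorem. Then $t\ge3$, since $T\ge N\ge2$. Put
$$m=\min\{h,\lfloor\sqrt{\epsilon\beta t}/11\rfloor\}.$$
If $m<t$, the right side of (8) exceeds $1$. Otherwise put $\Lambda=\lceil6m/t\rceil\le7m/t$. Then $16m\Lambda\le112m^2/t\le\epsilon\beta$. The last three terms of (13) are at most
$$\frac th+22\sqrt{\frac t{\epsilon\beta}},\qquad 7T^2\,2^{-t}\le\frac7h,\qquad\sqrt{\frac{54}{\epsilon\beta}},$$
respectively. Since $t\ge3$, this gives (8).

*Parameters for part 3.* We may assume that $h\ge2$ and that $N$ is large. Take $m=h$, $\Lambda=\lfloor\beta/(16h)\rfloor$ and $t=\lceil(c+2)/(2\delta)\rceil$. Then $m/\Lambda=O(N^{-2\delta})$. The last two terms of (13) are $O(1/N)$, and $t/m=O(1/h)$. ∎

### D. Proof of Theorem 4

**1) Part 1.** An attack silences at most $\alpha_s$ robots and separates at most $b$ consecutive pairs. Since $B=\alpha_s+b+1$, two facts follow:

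- every active subgroup is a union of at most $B$ disjoint intervals;
- among any $B$ disjoint intervals, one lies inside an active subgroup.

The second fact gives $Q(\mathbf u')\ge\tau$.

By the maximality of $\tau$, we have $|C|<B$, so there are at most $B$ blocks. Each block has greedy $\Phi$-value at most $\tau$. By (6),
$$\Phi(\mathbf o_D)\le2\tau\quad\text{for every block }D\text{ and every plan }\mathbf o.\tag{15}$$
Fix an attack $a$, an active subgroup $S$ and a plan $\mathbf o$. We divide $S$ into three sets.

*i) Robots in $C$.* Apply Theorem 1(1) to the team $C$, with no link attacks and with up to $|C|-1$ sensing attacks. Every nonempty subset of $C$ is the only active subgroup of some such attack. Hence
$$\Phi(\mathbf o_{S\cap C})\le6(2+\sqrt B)\,\Phi(\mathbf u_{S\cap C})\le18q^2\,\Phi(\mathbf u_S).$$

*ii) Blocks in which $S$ contains a full piece.* Suppose there are $d$ such blocks, and choose a full piece $P_D\subseteq S$ in each. Let $R_{<D}$ be the random set before $D$ is processed. In each outcome, consider the pieces $P_D$ for which $E_D$ occurs. The inputs of the earlier ones lie in $R_{<D}$, so submodularity gives
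$$\Phi(\mathbf u_S)\ge\sum_D\mathbf 1_{E_D}\,\Phi(\mathbf u_{P_D}\mid R_{<D}).$$
Taking expectations and using (5), we get $\Phi(\mathbf u_S)\ge d\sigma/q=d\tau/q^2$. By (15), the value of $\mathbf o$ on these blocks is at most $2d\tau\le2q^2\Phi(\mathbf u_S)$.

*iii) The remainder $S'$.* Two families of at most $B$ disjoint intervals have fewer than $2B$ nonempty intersections. So $S'$ is a union of at most $2B$ intervals $I$, each lying in a block $D(I)$ and containing no full piece.

Such an interval lies in one run. It meets at most two pieces, since a middle piece would be full and contained in it. Every input in a run has $\phi_{D(I)}$-value below $\sigma$, so every piece of a run has greedy value below $2\sigma$. By (6), $\phi_{D(I)}(\mathbf o_I)\le8\sigma$.

By (15), the final random set satisfies $\mathbb E\,\Phi(R)\le2B\tau/q$. Therefore
$$\Phi(\mathbf o_{S'})\le\mathbb E\,\Phi(R)+\sum_I\phi_{D(I)}(\mathbf o_I)\le\frac{2B\tau}q+16B\sigma=18q^2\tau.$$

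Adding the three bounds gives $\Phi(\mathbf o_S)\le20q^2(\tau+\Phi(\mathbf u_S))$, which proves (9). Now take $a$ to be a worst attack on $\mathbf u$. Then $\tfrac12(Q(\mathbf u)+Q(\mathbf u'))\ge\Phi^\star/(40B^{2/3})$.

**2) Part 2.** Let $p\ge3$ be prime. The targets are the points of $\mathbb F_p^3$, and $\Phi$ counts the targets observed. Fix $p$ directions and take all $p^3$ lines in these directions. For every pair of points on such a line, create a robot that can observe either one of the two. These robots are the edges of a simple graph on the targets, regular of degree $d=p(p-1)$.

Place the robots of each line at the leaves of a binary tree of depth at most $\Delta=\lceil2\log_2p\rceil$. Join all roots to one hub. The hub and the inner nodes are relay robots that observe nothing. Set $\alpha_c=p^3(1+\Delta)$.

Fix a plan $\mathbf u$. For each edge robot, call the target it observes its *head* and the other target its *tail*. We build a set $S$ of robots with distinct tails, in rounds.

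While $|S|<p^3/4$, fewer than $dp^3/4$ of the $dp^3/2$ edge robots have a tail already used by $S$. Among the other edge robots, at least $d/4$ share a head. Their tails are distinct because the graph is simple. Add them to $S$. After at most $\lceil p^3/d\rceil\le2p$ rounds,
$$p^3/4\le|S|\le p^3,\qquad\Phi(\mathbf u_S)\le2p.$$

Let $a$ cut all links leaving the union of the paths from the hub to $S$. This uses at most $p^3+|S|\Delta\le\alpha_c$ links. The edge robots in the hub's component are exactly those of $S$. Every other component observes targets of at most one line. Thus $Q(\mathbf u,a)\le2p$, while observing the tails gives $\Phi^\star(a)\ge p^3/4$.

The same construction shows that $Q(\mathbf u')\le2p$ for every plan $\mathbf u'$. The factor in (9) must therefore be at least $p^2/16=\Omega((B/\log B)^{2/3})$. ∎

### E. Proof of Corollary 1

Put $Y_j=\Sigma_j^{1/2}\big(\sum_{x\in X}J_{x,j}\big)\Sigma_j^{1/2}$ and $y_j=\operatorname{tr}Y_j$. The $j$-th term of $\Phi(X)$ equals $\operatorname{tr}\big(\Sigma_jY_j(I+Y_j)^{-1}\big)$. The matrix $Y_j(I+Y_j)^{-1}$ has all eigenvalues at most $y_j/(1+y_j)$, and its trace is at least $y_j/(1+y_j)$. Hence $\chi\Psi\le\Phi\le\Psi$, where
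$$\Psi(X)=\sum_j\operatorname{tr}(\Sigma_j)\,\frac{y_j}{1+y_j}.$$
Each $y_j$ is a nonnegative modular function of $X$, and $y/(1+y)$ is concave and increasing. So $\Psi$ is admissible. Apply (7) to $\Psi$ with $k=1$. ∎
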